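# A universal minimax law for tracking a signal and its derivatives in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal from a closed, bounded, convex, shift-invariant class containing zero is observed in white noise of intensity $\varepsilon$. Let $\varepsilon^2\Lambda$ be the minimax mean square error of on-line estimation of the signal, and let $\varepsilon^2\Omega$ be the classical error bound for kernel smoothing. We prove that whenever $\Lambda/\Omega\to\infty$, the single number $\Lambda$ determines the exact asymptotic minimax risk, among all estimators, of tracking any fixed number of derivatives. For every such class the optimal normalized error covariance is the Hilbert matrix, and it is attained by a finite-dimensional linear filter with leading gains $\Lambda^j/j!$. The condition holds for all classes given by log-convex bounds on the derivatives, including band-limited, analytic and Gevrey classes. For these we compute $\Lambda$ and give an efficient Kalman filter of nearly logarithmic dimension. On Hölder classes, a suitably tuned filter of Chow, Khasminskii and Liptser becomes efficient as the smoothness tends to infinity.

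**Keywords:** Gaussian white noise; On-line tracking; Asymptotic efficiency; Kalman filter; Hilbert matrix; Inner function.

## 1 Introduction and Main Result

Suppose that an unknown function $S$ is observed through the process

$$dX_t=S(t)\,dt+\varepsilon\,dW_t,\qquad t\ge0,\quad X_0=0,\tag{1.1}$$

where $W$ is a Wiener process. At each time $t$ we wish to estimate $S(t),S^{(1)}(t),\dots,S^{(m)}(t)$ from $X_u$, $u\le t$.

Chow, Khasminskii and Liptser [1] showed that on a Hölder class a filter of Kalman type does this at the optimal rates. They chose its gain by minimizing an upper bound for the risk. This approach was carried over to regression in [2], [3]. It leaves open how small the risk of an arbitrary on-line estimator can be, and whether a recursive filter can attain that value.

On a convex class, affine estimators of a linear functional are minimax within the factor $1.25$ [4], [5], but in general they are not exactly minimax [6]. The best linear one-sided kernel for a bounded second derivative is found in [7]. Exactly efficient smoothers are known for particular classes of analytic and infinitely differentiable functions [8], [9]. Analytic functions on a fixed interval, where accuracy is lost at the endpoints, are studied in [10], [11]. Minimax filtering of the signal itself under time-integrated loss is reduced to a capacity problem in [12], and optimal differentiation in bounded noise is treated in [13].

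Here we answer both questions in the regime where tracking is of a higher order of difficulty than kernel smoothing. The answer does not depend on the form of the class. Call a set $F$ of continuous real functions on $\mathbb R$ *admissible* if

(i) $F$ is convex, contains $0$, and is invariant under all shifts $S\mapsto S(\cdot+\tau)$;

(ii) $F$ is uniformly bounded and closed under locally uniform convergence.

We attach two frequencies to the pair $(F,\varepsilon)$. With $M_n=\sup_{S\in F}\|S^{(n)}\|_\infty\le\infty$, the first is

$$\Omega=\inf_{n\ge1}(M_n/\varepsilon)^{2/(2n+1)}.\tag{1.2}$$

This is the usual cut-off frequency of a two-sided kernel estimator, whose mean square error is $O(\varepsilon^2\Omega)$. The second is

$$\Lambda=\varepsilon^{-2}\lim_{t\to\infty}\ \inf_{\widehat S}\ \sup_{S\in F}E\big(\widehat S(t)-S(t)\big)^2,\tag{1.3}$$

where the infimum is over all estimators based on $X_u$, $u\le t$. By shift invariance, the expression under the limit does not increase with $t$.

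We use filters of the form

$$\begin{aligned}
d\widehat S^{(j)}&=\widehat S^{(j+1)}dt+q_{j+1}\big(dX_t-\widehat S^{(0)}dt\big),\qquad j=0,\dots,N-2,\\
d\widehat S^{(N-1)}&=-\sum_{i=0}^{N-1}b_i\widehat S^{(i)}dt+q_N\big(dX_t-\widehat S^{(0)}dt\big),
\end{aligned}\tag{1.4}$$

started from zero. The filter of [1] has all $b_i=0$.

Fix $m\ge0$. For any estimator define the normalized error $\Delta=(\Delta_0,\dots,\Delta_m)$ by

$$\Delta_j(t)=\frac{j!\,\big(\widehat S^{(j)}(t)-S^{(j)}(t)\big)}{\varepsilon\Lambda^{j+1/2}}.\tag{1.5}$$

Let $\xi$ be a centered Gaussian vector whose covariance is the Hilbert matrix

$$H=\Big(\frac1{i+j+1}\Big)_{i,j=0}^m .$$

A *loss* is a continuous even function $w:\mathbb R^{m+1}\to[0,\infty)$ with convex sublevel sets and at most polynomial growth.

**Theorem 1.1.** *Consider any sequence of pairs $(F,\varepsilon)$ with $F$ admissible, $\Lambda>0$ and*

$$\Omega/\Lambda\to0.\tag{1.6}$$

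*Then the signals in $F$ eventually have $m$ bounded derivatives, and the following statements hold along the sequence.*

*(a) For every loss $w$,*

$$\liminf\ \inf_{t>0}\ \inf_{\widehat S}\ \sup_{S\in F}Ew(\Delta(t))\ge Ew(\xi),\tag{1.7}$$

*where the inner infimum is over all estimators based on $X_u$, $u\le t$.*

*(b) There are stable filters (1.4), with $N\ge m+2$ and $q_j=\Lambda^j/j!$ for $j=1,\dots,m+1$, such that for every loss $w$*

$$\limsup_{t\to\infty}\ \sup_{S\in F}Ew(\Delta(t))\to Ew(\xi).\tag{1.8}$$

We call filters satisfying (1.8) *efficient*. In particular, under (1.6) the limiting minimax mean square error $R_j$ for the $j$-th derivative satisfies

$$R_j\sim\frac{\varepsilon^2\Lambda^{2j+1}}{(j!)^2(2j+1)}.\tag{1.9}$$

For example, $3\varepsilon^4R_1/R_0^3\to1$, whatever the class.

Theorem 1.1 does not give the value of $\Lambda$ or bound $N$. We obtain both for classes defined by inequalities $\|S^{(n)}\|_\infty\le M_n$, $n\ge0$, with a positive log-convex sequence $(M_n)$. For them (1.6) always holds as $\varepsilon\to0$, and

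$$\Lambda\sim\frac2\pi\int_0^\Omega\log\frac{T(\omega)}{\varepsilon\sqrt\Omega}\,d\omega,\qquad T(\omega)=\inf_{n\ge0}M_n\omega^{-n}.\tag{1.10}$$

With $L=\log(1/\varepsilon)$, this gives the following asymptotic values.

| Class | $M_n$ | $\Omega$ | $\Lambda$ |
|---|---|---|---|
| band-limited | $MB^n$ | $B$ | $2BL/\pi$ |
| analytic | $Mn!\,r^{-n}$ | $L/r$ | $L^2/(\pi r)$ |
| Gevrey | $M(n!)^gr^{-n}$ | $(L/g)^g/r$ | $2L\Omega/(\pi(g+1))$ |

The right side of (1.10) resembles the Yovits–Jackson formula [14] for a Gaussian signal; see also [15] for related formulas. The matrix $H$ also arises, after scaling, for polynomial regression of growing degree at an endpoint. There it is a form of the Bessel limit for orthogonal polynomials [16]. Theorem 1.1 assumes neither a Gaussian model nor a Hilbert space structure for the signals, and it covers nonlinear estimators.

Section 2 explains where the gains $\Lambda^j/j!$ come from. Theorem 1.1 is proved in Section 3. In Section 4 we prove (1.10), construct explicit efficient filters, and treat the Hölder classes of [1]. Three technical estimates are collected in the Appendix (Section 5).

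## 2 Heuristic Choice of the Limit Filter

The numbered formulas of this section are exact and will be used in the proofs.

Write $\hat h(s)=\int e^{-st}h(t)\,dt$ and $D=d/dt$. We identify $L^2(0,\infty)$ with the Hardy space $\mathcal H^2$ of the right half-plane, and denote its scalar product by $(\cdot,\cdot)$. If $\chi(i\omega)$ is the transform of a finite measure, then $\chi(D)$ is convolution with that measure and $\|\chi\|_A$ is its total variation.

Let $b(s)=s^N+\sum b_is^i$, and let $p$ be a real monic polynomial of degree $N$ with all roots in $\operatorname{Re}s<0$. Define the gains by the expansion at infinity

$$\frac1{\Psi(s)}=1+\sum_{i\ge1}q_is^{-i},\qquad \Psi=\frac bp.\tag{2.1}$$

Let $\mathsf A$ be the companion matrix of $b$, $Q=(q_1,\dots,q_N)^T$, and $e_0=(1,0,\dots,0)^T$. Then $e_0^T\mathsf A^iQ=q_{i+1}$ for $i<N$, and

$$\det(s-\mathsf A+Qe_0^T)=b(s)\big(1+e_0^T(s-\mathsf A)^{-1}Q\big).$$

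Comparing coefficients shows that (1.4) has characteristic polynomial $p$, and that $\Psi$ is the transfer function from the observation to the innovation. By induction on $j$ we get $\widehat S^{(j)}(t)=\int_0^th_j(t-u)\,dX_u$, where

$$\hat h_j=s^j-\pi_j\Psi,\qquad \pi_j(s)=s^j+q_1s^{j-1}+\dots+q_j.\tag{2.2}$$

The errors are therefore Gaussian, with covariances $\varepsilon^2\int_0^th_ih_j$ and means

$$-\big(S^{(j)}-h_j*S\big)(t)-\int_t^\infty h_j(u)S(t-u)\,du.\tag{2.3}$$

Following [1], take $\varepsilon=1$ and use the auxiliary model $b(D)S=\sigma\dot W'$. Here $W'$ is an independent Wiener process and $b$ has no roots in $\operatorname{Re}s>0$. Its stationary Kalman filter is (1.4), with $|p(i\omega)|^2=|b(i\omega)|^2+\sigma^2$; see [17]. With $\varphi=\sigma^2/|b(i\omega)|^2$, Poisson's formula gives

$$\log\frac1{\Psi(s)}=\frac1\pi\int_0^\infty\frac s{s^2+\omega^2}\log(1+\varphi(\omega))\,d\omega.\tag{2.4}$$

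Suppose that $\log(1+\varphi)$ is concentrated at frequencies much smaller than $a=\pi^{-1}\int_0^\infty\log(1+\varphi)$. Then we expect $\Psi\approx e^{-a/s}$, and hence $q_j\approx a^j/j!$. For $a\ge0$ this leads to the kernels $\kappa_j^a$ defined by

$$\hat\kappa_j^a(s)=s^j-\pi_j^a(s)e^{-a/s}=\frac1s\int_0^a\frac{x^j}{j!}e^{-x/s}dx,\qquad \pi_j^a(s)=\sum_{i=0}^j\frac{a^i}{i!}s^{j-i}.\tag{2.5}$$

The map $\hat g(s)\mapsto s^{-1}\hat g(1/s)$ is unitary on $\mathcal H^2$. It takes the transform of $(x^j/j!)\mathbf 1_{[0,a]}(x)$ to $\hat\kappa_j^a$, and it takes $e^{-as}\mathcal H^2$ onto $e^{-a/s}\mathcal H^2$. Consequently $a\mapsto\kappa_j^a$ is continuous in $L^2$, and

$$i!\,j!\,(\kappa_i^a,\kappa_j^a)=\frac{a^{i+j+1}}{i+j+1}=:H^a_{ij},\qquad \hat\kappa_j^a\perp e^{-a/s}\mathcal H^2.\tag{2.6}$$

A general class has no Gaussian model. Instead we start from an arbitrary filter with risk of the right order and discard the factors of its error transfer function that lie away from the origin. The remaining factor converges to $e^{-a/s}$, and the least possible $a$ turns out to be the minimax risk.

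## 3 Proof of Theorem 1.1

For $\lambda>0$, the substitution

$$S(t)\mapsto\frac{S(t/\lambda)}{\varepsilon\sqrt\lambda},\qquad X_t\mapsto\frac{\sqrt\lambda}{\varepsilon}X_{t/\lambda}\tag{3.1}$$

makes the noise intensity equal to $1$. It divides $\Omega$ and $\Lambda$ by $\lambda$, divides $q_j$ by $\lambda^j$, and changes $\Delta$ only by a change of time. We may thus assume that $\varepsilon=\Lambda=1$ and $\Omega\to0$. The index of the sequence is suppressed, and constants $C$ do not depend on it.

Choose $\delta>\Omega$ with $\delta\to0$, and then $n\ge1$ with $M_n\le\delta^{n+1/2}$. The filter with $\Psi=s^n/(s+\delta)^n$ has limiting squared bias at most $\delta$ and variance at most $C(n)\delta$. Since $\Lambda=1$, it follows that $n\to\infty$. All derivatives of order less than $n$ are bounded on $F$ by the Landau–Kolmogorov inequality.

Put

$$G=F-F,\qquad |f|_-=\|f\|_{L^2(-\infty,0)},\qquad G_1=\{f\in G:|f|_-\le1\},$$

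and write $\langle h,f\rangle=\int_0^\infty h(t)f(-t)\,dt$. The set $G$ contains $F$ and is convex, symmetric and shift invariant. By the Arzelà–Ascoli theorem it is compact under locally uniform convergence. The functionals $f^{(j)}(0)$, $j<n$, and $\langle h,f\rangle$, $h\in L^1$, are continuous on it.

Let $\mathcal R$ be the space of kernels on $(0,\infty)$ of the form $e^{-t}$ times a real polynomial. For $h\in\mathcal R$ and a real polynomial $P$ of degree less than $n$, set

$$\operatorname{bias}(P,h)=\sup_{f\in G}\big(P(D)f(0)-\langle h,f\rangle\big)=\sup_{f\in G}\|P(D)f-h*f\|_\infty .$$

The first two lemmas are versions of the duality used in [4], [5]. They require only that $F$ be admissible and $M_n<\infty$.

**Lemma 3.1.** *Let $\kappa\in L^2(0,\infty)$ be real, and let $r,d\ge0$. Suppose that*

$$P(D)f(0)-\langle\kappa,f\rangle\le r|f|_-+d$$

*for all $f\in G$ with $|f|_-<\infty$. Then for each $\theta>0$ there is $h\in\mathcal R$ with $\|h-\kappa\|_2\le r+\theta$ and $\operatorname{bias}(P,h)\le d+\theta$.*

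*Proof.* Put $c=(d+\theta)/\theta$. For $h\in\mathcal R$, $f\in G$, and $e\in L^2(0,\infty)$ with $\|e\|_2\le c$, consider

$$\Phi=P(D)f(0)-\langle h,f\rangle+(h-\kappa,e)-r\|e\|_2 .$$

This function is affine in $h$, and continuous in $h$ for the norm of $L^1\cap L^2$. It is concave and upper semicontinuous in $(f,e)$ on a compact convex set, where $e$ carries the weak topology. The minimax theorem [18] therefore applies.

By uniqueness of the Laplace transform, $\inf_h\Phi=-\infty$ unless $e(t)=f(-t)$ almost everywhere. In that case $\Phi\le d$. Hence

$$\inf_h\big\{\operatorname{bias}(P,h)+c\,(\|h-\kappa\|_2-r)_+\big\}=\inf_h\sup_{f,e}\Phi\le d.$$

Both terms in braces are nonnegative, and the claim follows. □

**Lemma 3.2.** *If $\varepsilon=1$ and $\Lambda\le1$, there is $h\in\mathcal R$ with $\|h\|_2\le5$ and $\operatorname{bias}(1,h)\le5$.*

*Proof.* Let $f=S_1-S_2\in G_1$ with $S_1,S_2\in F$. The laws of the observation on $[0,t]$ under $S_1(\cdot-t)$ and $S_2(\cdot-t)$ have Kullback divergence at most $1/2$, and so total variation distance at most $1/2$. The two-point bound gives $\Lambda\ge f(0)^2/16$.

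For $f\in G$ with $|f|_-<\infty$, apply this to $f/\max(1,|f|_-)$. We get $f(0)\le4|f|_-+4$, and Lemma 3.1 applies with $\kappa=0$. □

We say that a subsequence *reproduces at level* $a\ge0$ if, along it,

$$\sup_{f\in G_1}\big|f^{(j)}(0)-\langle\kappa_j^a,f\rangle\big|\to0\qquad\text{for every }j\ge0.\tag{3.2}$$

The next lemma is the main step.

**Lemma 3.3.** *Suppose that, along a subsequence, kernels $u\in\mathcal R$ satisfy $\|u\|_2\le C$ and $\operatorname{bias}(0,u)\le C$, and converge weakly in $L^2$ to $u_\infty\ne0$. Then there is $a\ge0$ such that $\hat u_\infty\in e^{-a/s}\mathcal H^2$ and a further subsequence reproduces at level $a$.*

*Proof.* **1. Factorization.** Put $\psi(\omega)=-\log|\hat u(i\omega)|$. Let $z$ run over the zeros of $\hat u$ in $\operatorname{Re}s>0$, with multiplicity. Since $\hat u$ is real and rational, its inner–outer factorization [19, Ch. II] reads

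$$\hat u(s)=\pm\prod_z\frac{s-z}{s+\bar z}\ \exp\Big(-\frac2\pi\int_0^\infty\frac{s\,\psi(\omega)}{s^2+\omega^2}\,d\omega\Big).$$

Fix $s_0>0$ with $\hat u_\infty(s_0)\ne0$. Then $|\hat u(s_0)|$ is eventually bounded away from zero. The negative part of $\psi$ satisfies $\psi_-\le|\hat u|$, and

$$-\log\Big|\frac{s_0-z}{s_0+\bar z}\Big|\ge\frac{2s_0\operatorname{Re}z}{|s_0+\bar z|^2}.$$

Evaluating the factorization at $s_0$ therefore gives

$$\sum_z\frac{\operatorname{Re}z}{1+|z|^2}+\int_0^\infty\frac{|\psi(\omega)|}{1+\omega^2}\,d\omega\le C.\tag{3.3}$$

Let $\rho=\delta^{1/2}$, and write $\hat u=YZ$ with

$$Y(s)=\prod_{|z|<\rho}\frac{s-z}{s+\bar z}\ \exp\Big(-\frac2\pi\int_0^\rho\frac{s\,\psi(\omega)}{s^2+\omega^2}\,d\omega\Big).$$

Each $Y$ is bounded and analytic in the right half-plane. On the imaginary axis, $|Y|=|\hat u|$ and $|Z|=1$ for $|\omega|<\rho$, while $|Y|=1$ and $|Z|=|\hat u|$ for $|\omega|>\rho$. Since $Z$ is a product of an inner and an outer function, it belongs to $\mathcal H^2$ and has norm at most $C$.

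The factor $Z$ extends analytically, without zeros, to $|s|<\rho$. For $|s|\le\rho/2$, differentiation and (3.3) give

$$\Big|\frac{Z'(s)}{Z(s)}\Big|\le C\sum_{|z|\ge\rho}\frac{\operatorname{Re}z}{|z|^2}+C\int_\rho^\infty\frac{|\psi|}{\omega^2}\,d\omega\le\frac C{\rho^2}=\frac C\delta.\tag{3.4}$$

**2. The limit of $Y$.** The numbers

$$\tilde a=2\sum_{|z|<\rho}\operatorname{Re}z+\frac2\pi\int_0^\rho\psi\,d\omega$$

are bounded by (3.3), and $\int_0^\rho\psi_-\le C\sqrt\rho$. Pass to a subsequence along which $\tilde a\to a\ge0$.

The function $Y$ is analytic and free of zeros in $|s|>\rho$, including infinity. We have

$$\log\frac{s-z}{s+\bar z}=-\int_{-\bar z}^z\frac{d\zeta}{s-\zeta},\qquad \frac{2s}{s^2+\omega^2}=\frac1{s-i\omega}+\frac1{s+i\omega}.$$

Also $|(s-\zeta)^{-1}-s^{-1}|\le2\rho|s|^{-2}$ when $|\zeta|\le\rho\le|s|/2$. With (3.3) this yields

$$|\log Y(s)+\tilde a/s|\le C\rho|s|^{-2},\qquad |s|\ge2\rho.\tag{3.5}$$

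Thus $Z\to e^{a/s}\hat u_\infty$ pointwise in the right half-plane. The functions $Z$ are bounded in $\mathcal H^2$, so $\hat u_\infty\in e^{-a/s}\mathcal H^2$.

**3. New kernels.** Put $\eta=\delta^{1/4}$ and $\Psi=Y\cdot s/(s+\eta)$. Let $\pi_j$ be the polynomial part of $s^j/\Psi$ at infinity, and let $\hat h_j=s^j-\pi_j\Psi$. This function is analytic and bounded in the right half-plane and is $O(1/s)$ at infinity. Hence $h_j\in L^2(0,\infty)$.

Fix $r\in(0,1)$. By (3.5), $\Psi\to e^{-a/s}$ uniformly on $|s|\ge r$. Therefore $\pi_j\to\pi_j^a$ coefficientwise. By the maximum principle, $s\hat h_j\to s\hat\kappa_j^a$ uniformly on $|s|\ge r$.

On the imaginary axis $|\Psi|\le1+(\rho/\eta)|\hat u|$, so

$$\int_{-r}^r|\hat h_j(i\omega)|^2d\omega\le Cr+C(\rho/\eta)^2,$$

with $C$ independent of $r$. Since $\rho/\eta\to0$ and $r$ is arbitrary, $\|h_j-\kappa_j^a\|_2\to0$.

**4. Their bias.** Fix a smooth even function $v$ with $0\le v\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $V(i\omega)=v(\omega/2\delta)$. For $f\in G_1$ let $g=V(D)f$. By Lemma 5.2, uniformly in $f$ and far enough along the sequence,

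$$\|f-g\|_\infty+\|(f-g)^{(j)}\|_\infty=o(1),\qquad |g|_-\le3.\tag{3.6}$$

On the imaginary axis,

$$(s^j-\hat h_j)V=\chi\hat u,\qquad \chi=\frac{s\,\pi_j}{s+\eta}\cdot\frac VZ .$$

The smooth function $\chi$ vanishes for $|\omega|>4\delta$. By (3.4), $|\chi|\le C\delta/\eta$ and $|\chi'|\le C/\eta$. Inequality (5.1) now gives $\|\chi\|_A\le C\delta/\eta$. It follows that

$$|g^{(j)}(0)-\langle h_j,g\rangle|=|\chi(D)(u*f)(0)|\le\|\chi\|_A\operatorname{bias}(0,u)\to0.\tag{3.7}$$

The order of the convolutions may be changed here. Indeed, the kernels of $V$ and $\chi$ decrease rapidly, $u\in L^1$, $h_j\in L^2(0,\infty)$, and $\|f\|_{L^2(-\infty,y)}\le1+\|f\|_\infty|y|^{1/2}$.

Finally,

$$\begin{aligned}|f^{(j)}(0)-\langle\kappa_j^a,f\rangle|\le{}&|(f-g)^{(j)}(0)|+|g^{(j)}(0)-\langle h_j,g\rangle|\\&+3\|h_j-\kappa_j^a\|_2+|\langle\kappa_j^a,g-f\rangle|.\end{aligned}$$

The first three terms tend to zero uniformly on $G_1$. For every $\tau>0$ the last term is at most

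$$\sqrt\tau\,\|\kappa_j^a\|_2\|f-g\|_\infty+4\|\kappa_j^a\|_{L^2(\tau,\infty)},$$

so it also tends to zero uniformly. This proves (3.2). □

**Lemma 3.4.** *Suppose that a subsequence reproduces at level $a$, and fix $l\ge0$. Along this subsequence there are stable filters (1.4), with $N>l$ and $q_i=a^i/i!$ for $1\le i\le l$, whose kernels $h_j\in\mathcal R$ satisfy*

$$\|h_j-\kappa_j^a\|_2\to0,\qquad\operatorname{bias}(s^j,h_j)\to0,\qquad j\le l.$$

*Moreover, $a\ge1$.*

*Proof.* Write $(s+1)^l=\sum_{j\le l}c_j\pi_j^a$, and put $P=\sum c_js^j$ and $\kappa=\sum c_j\kappa_j^a$. Then $P-\hat\kappa=(s+1)^le^{-a/s}$. By (3.2) and scaling,

$$|P(D)f(0)-\langle\kappa,f\rangle|\le o(1)(|f|_-+1)$$

for $f\in G$ with $|f|_-<\infty$. Lemma 3.1 gives $h\in\mathcal R$ with $\|h-\kappa\|_2\to0$ and $\operatorname{bias}(P,h)\to0$. Set

$$\Psi=\frac{P-\hat h}{(s+1)^l}=e^{-a/s}+\frac{\hat\kappa-\hat h}{(s+1)^l}.$$

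This function equals $b/(s+1)^N$ for some $N>l$ and a monic $b$ of degree $N$. It therefore defines a stable filter by (2.1).

Since $\Psi=e^{-a/s}+O(s^{-l-1})$ at infinity, we have $q_i=a^i/i!$ for $i\le l$. By (2.2), for $j\le l$,

$$\hat h_j-\hat\kappa_j^a=\frac{\pi_j^a}{(s+1)^l}(\hat h-\hat\kappa),\qquad s^j-\hat h_j=\frac{\pi_j^a}{(s+1)^l}(P-\hat h).$$

The multiplier $\pi_j^a/(s+1)^l$ is fixed and has finite $A$-norm, which gives both limits.

By (2.3) and (2.6), the limiting mean square error of $\widehat S^{(0)}$ is at most $a+o(1)$, uniformly on $F$. Hence $1=\Lambda\le a$. □

Some subsequence does reproduce at some level. To see this, take $h$ from Lemma 3.2 and put $\hat u=(1-\hat h)/(s+1)$. Then $u\in\mathcal R$, and both $\|u\|_2$ and $\operatorname{bias}(0,u)$ are bounded. Since $|\hat h(s)|\le5/\sqrt{2s}$ for $s>0$, no weak limit of these kernels vanishes. So Lemma 3.3 applies.

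Let $a_*\ge1$ be the infimum of all levels at which some subsequence reproduces. By a diagonal argument and the continuity of $a\mapsto\kappa_j^a$, some subsequence reproduces at level $a_*$. We restrict attention to it and write $\kappa_j=\kappa_j^{a_*}$.

**Lemma 3.5.** *There are numbers $\theta\to0$ and functions $f_0,\dots,f_m\in\theta G$ such that, for $i,j\le m$,*

$$f_i(-\,\cdot)\to i!\,\kappa_i\ \text{ in }L^2(0,\infty),\qquad j!\,f_i^{(j)}(0)\to H^{a_*}_{ij}.$$

*Proof.* We first show that for each $i$ and each fixed $\theta\in(0,1]$,

$$\liminf\ \sup\{f^{(i)}(0):f\in\theta G,\ |f|_-\le1\}\ge\|\kappa_i\|_2.\tag{3.8}$$

Otherwise the supremum is at most some $r<\|\kappa_i\|_2$ along a subsequence. Applying this bound to $f/\max(|f|_-,1/\theta)$ gives $f^{(i)}(0)\le r|f|_-+r/\theta$ for $f\in G$ with $|f|_-<\infty$. By Lemma 3.1 there are kernels $\tilde h\in\mathcal R$ with

$$\|\tilde h\|_2\le r'<\|\kappa_i\|_2,\qquad \operatorname{bias}(s^i,\tilde h)\le C.$$

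Take $h_i$ from Lemma 3.4, and let $u_\infty$ be a weak limit point of $u=\tilde h-h_i$. We have $\operatorname{bias}(0,u)\le C$. If $u_\infty\ne0$, then Lemma 3.3 and the minimality of $a_*$ give

$$\hat u_\infty\in e^{-a/s}\mathcal H^2\subset e^{-a_*/s}\mathcal H^2$$

for some $a\ge a_*$. In either case $u_\infty\perp\kappa_i$ by (2.6). Therefore $r'\ge\|\kappa_i+u_\infty\|_2\ge\|\kappa_i\|_2$, a contradiction. This proves (3.8).

Now let $\theta\to0$ slowly enough. We obtain $f\in\theta G\cap G_1$ with $\liminf f^{(i)}(0)\ge\|\kappa_i\|_2$. By (3.2), $\langle\kappa_i,f\rangle\to\|\kappa_i\|_2$. Since $|f|_-\le1$, this forces $f(-\,\cdot)\to\kappa_i/\|\kappa_i\|_2$ in $L^2$. By (3.2) again, $f^{(j)}(0)\to(\kappa_i,\kappa_j)/\|\kappa_i\|_2$. Take $f_i=i!\,\|\kappa_i\|_2f$ and enlarge $\theta$ by a constant factor. □

We can now finish the proof. Write $f_i=\theta(S_i^+-S_i^-)$ with $S_i^\pm\in F$, and let $S_*$ be the average of these $2(m+1)$ signals. By convexity,

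$$S_x=S_*+\sum_{i=0}^mx_if_i\in F\qquad\text{if }\ \max_i|x_i|\le\frac1{2(m+1)\theta}.$$

For any $t$, observing $S_x(\cdot-t)$ on $[0,t]$ is a Gaussian shift experiment in $x$. Its information matrix is at most $\Gamma=(\int_{-\infty}^0f_if_j)$. So it is no more informative than one observation from $\mathcal N(x,\Gamma^{-1})$.

Up to a known shift, the vector to be estimated is $Bx$, where $B_{ji}=j!f_i^{(j)}(0)$. Both $B$ and $\Gamma$ tend to the positive definite matrix $H^{a_*}$. We are thus estimating the mean of a Gaussian vector with covariance $B\Gamma^{-1}B^T\to H^{a_*}$, over sets that contain balls of radius tending to infinity. By the Hájek–Le Cam bound [20, §II.12], the lower limit of the minimax risk is at least the expectation of $w$ under $\mathcal N(0,H^{a_*})$. This bound is uniform in $t$.

For $w(y)=y_0^2$ we get $1=\Lambda\ge a_*$. Hence $a_*=1$, and (1.7) holds along the chosen subsequence. The argument can be started from any subsequence. Therefore (1.7) holds along the whole sequence, and the whole sequence reproduces at level $1$. Lemma 3.4 with $a=1$ and $l=m+1$, together with (2.3) and (2.6), gives (b). □

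The argument uses $B$ only through its limit. So (1.7) and (1.8) remain true if $\Lambda$ is replaced in (1.5) by an asymptotically equivalent quantity.

## 4 Choice of Parameters for Classes with Bounded Derivatives

Let $M_0,M_1,\dots$ be positive numbers with nondecreasing ratios $\mu_n=M_n/M_{n-1}$, and let

$$F=\{S\in C^\infty(\mathbb R):\ \|S^{(n)}\|_\infty\le M_n\text{ for all }n\ge0\}.\tag{4.1}$$

This class is admissible. It contains $T(\omega)\cos\omega t$, where

$$T(\omega)=\inf_{n\ge0}M_n\omega^{-n}=M_0\prod_{n\ge1}\min(1,\mu_n/\omega).$$

These sinusoids attain every bound in (4.1), so the notation $M_n$ agrees with (1.2). Put

$$K=\frac2\pi\int_0^1\log\frac{T(\Omega x)}{\varepsilon\sqrt\Omega}\,dx.$$

**Theorem 4.1.** *For a fixed class (4.1), as $\varepsilon\to0$,*

$$K\to\infty,\qquad K=O(\log(1/\varepsilon)),\qquad\Lambda\sim K\Omega.$$

*In particular, Theorem 1.1 applies. Let $N/K\to\infty$ and $N\le K^2$. Take the stationary Kalman filter for noise of spectral density $\varepsilon^2$ and a signal of spectral density*

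$$\frac{N^4}\Omega\Big(\sum_{l=0}^N\frac{\omega^{2l}}{M_l^2}\Big)^{-1}.$$

*This filter has the form (1.4). Started from zero, it satisfies, for every loss $w$,*

$$\sup_{t\ge t_\varepsilon}\sup_{S\in F}Ew(\Delta(t))\to Ew(\xi),\qquad t_\varepsilon=\frac{2N}\Omega\Big(2N+\log\frac{M_0}{\varepsilon\sqrt\Omega}\Big).$$

The class $\Sigma^{k,\alpha}(\ell)$ of [1] consists of the signals on $[0,\infty)$ such that $\sum_{j<k}|S^{(j)}(0)|\le c$ and $S^{(k-1)}$ is Hölder continuous with exponent $\alpha\in(0,1]$ and constant $\ell$. Put $\beta=k-1+\alpha$ and $\Omega_k=(\ell/\varepsilon)^{2/(2\beta+1)}$.

**Theorem 4.2.** *Fix $\alpha$ and $\ell,c>0$. There are numbers $\varepsilon_k>0$ with the following property. Let $k\to\infty$ with $\varepsilon\le\varepsilon_k$, and use $2k\Omega_k/\pi$ in place of $\Lambda$ in (1.5). Then (1.7) holds for $\Sigma^{k,\alpha}(\ell)$, and (1.8) holds for the filter given by*

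$$b(s)=s^k,\qquad |p(i\omega)|^2=\omega^{2k}+k^2\Omega_k^{2k}.$$

This is the filter of [1] with a particular gain vector. Both theorems rest on the next two lemmas. The first uses Bode's sensitivity integral.

**Lemma 4.1.** *Consider a sequence of admissible classes with $\varepsilon=1$ and $\Omega\le1$. Suppose that $F$ contains $T(\omega)\cos\omega t$ for $0<\omega\le1$, where $T\ge0$ is any measurable function, and that*

$$K=\frac2\pi\int_0^1\log^+T(\omega)\,d\omega\to\infty.$$

*Then $\Lambda\ge(1-o(1))K$.*

*Proof.* Let $h$ be a real kernel with a stable, strictly proper rational transform. Suppose that $\|S-h*S\|_\infty\le d$ on $F$, where $d\ge1$. Then $\Psi=1-\hat h$ satisfies $|\Psi(i\omega)|T(\omega)\le d$.

Parseval's identity and Fourier inversion give

$$\|h\|_2^2=h(0+)+\frac1{2\pi}\int_{\mathbb R}(|\Psi|^2-1)\,d\omega.$$

Multiply Poisson's inequality for $\log|\Psi(x)|$ by $x$ and let $x\to+\infty$. This gives $h(0+)\ge-\pi^{-1}\int_{\mathbb R}\log|\Psi|\,d\omega$. Hence

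$$\|h\|_2^2\ge\frac1\pi\int_0^\infty\big(|\Psi|^2-1-\log|\Psi|^2\big)\,d\omega\ge K-\log d-1.\tag{4.2}$$

The last step holds because the integrand is nonnegative and is at least $2\log^+T-2\log d-1$ on $(0,1]$.

By Lemma 3.2 and (3.1) with $\lambda=\Lambda+1$, we may take $\|h\|_2\le d=5\sqrt{\Lambda+1}$. So (4.2) forces $\Lambda\to\infty$, and (1.6) holds. Section 3 then supplies kernels with $\|h\|_2^2\sim\Lambda$ and $d=\sqrt\Lambda$. A second application of (4.2) finishes the proof. □

For instance, (1.6) holds as $\varepsilon\to0$ for any fixed admissible class with spectrum in a bounded band that contains sinusoids of a fixed amplitude at a set of frequencies of positive measure.

**Lemma 4.2.** *Consider a sequence of Kalman filters as in (2.4), with $N,K\to\infty$. Suppose that*

$$\frac1\pi\int_0^\infty\log(1+\varphi)\,d\omega\sim K,\qquad\int_0^\infty\omega^{2l}\log(1+\varphi)\,d\omega=O(K)\tag{4.3}$$

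*for each fixed $l$. Then $q_i\sim K^i/i!$ for each fixed $i$. Moreover, the matrix with entries $i!j!K^{-i-j-1}(h_i,h_j)$, $i,j\le m$, is at most $H+o(1)$ in the order of symmetric matrices.*

*Proof.* Expand (2.4) in powers of $1/s$. The first coefficient is asymptotic to $K$, and each further coefficient is $O(K)$. Exponentiating gives $q_i\sim K^i/i!$.

Let $\Pi$ be the stationary error covariance in the auxiliary model. The formula for the Kalman gain and the algebraic Riccati equation give

$$\Pi_{0j}=q_{j+1},\qquad\Pi_{i+1,j}+\Pi_{i,j+1}=q_{i+1}q_{j+1}\quad(i,j\le N-2).$$

The numbers $1/(i!j!(i+j+1))$ satisfy the same relations with $q_i=1/i!$. Induction on $i$ shows that $i!j!K^{-i-j-1}\Pi_{ij}\to1/(i+j+1)$ for all fixed $i,j$.

The error in the auxiliary model is a sum of independent contributions from $W$ and $W'$. The first has covariance $((h_i,h_j))$, so this matrix is at most $\Pi$. □

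Suppose that, in addition to (4.3), the means (2.3) are uniformly $o(K^{j+1/2})$. Then the errors, normalized with $K$ in place of $\Lambda$, are Gaussian with mean $o(1)$ and covariance at most $H+o(1)$. By Anderson's lemma [20, §II.10],

$$Ew(\Delta(t))\le Ew(\xi)+o(1)\tag{4.4}$$

uniformly. The same holds for any asymptotically equivalent normalization.

**Proof of Theorem 4.1.**

**1. The size of $K$.** For small $\varepsilon$, the inequality $T(\omega)\ge\varepsilon\sqrt\omega$ holds exactly when $\omega\le\Omega$. Thus $\Omega\ge\mu_1$, and $T\le M_0$ gives $K=O(\log(1/\varepsilon))$. Since $T$ is nonincreasing,

$$\pi K\ge\log\frac{T(\Omega/2)}{\varepsilon\sqrt\Omega}.\tag{4.5}$$

If $\mu_n\to\infty$, then $\Omega\to\infty$, and the fraction is at least

$$T(\Omega/2)/T(\Omega)\ge2^{\#\{n:\,\mu_n\le\Omega/2\}}\to\infty.$$

If $\mu_n\uparrow\mu_\infty<\infty$, then $\Omega\le\mu_\infty$, and the fraction is at least $T(\mu_\infty/2)/(\varepsilon\sqrt{\mu_\infty})\to\infty$. So $K\to\infty$.

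Apply (3.1) with $\lambda=\Omega$, keeping the notation. Now $\varepsilon=\Omega=1$, all $M_l\ge1$, and $T(\omega)<\sqrt\omega$ for $\omega>1$. Lemma 4.1 gives $\Lambda\ge(1-o(1))K$.

**2. Verification of (4.3).** Put

$$U(s)=\sum_{l=0}^N\frac{(-s^2)^l}{M_l^2},\qquad T_N(\omega)=\min_{l\le N}M_l\omega^{-l}.$$

The filter has $b(s)b(-s)=M_N^2U(s)$ and $\varphi=N^4/U(i\omega)$. Hence

$$T^2\le T_N^2\le\varphi\le N^4T_N^2.$$

We claim that there is $\mu\in[1/2,1]$ such that

$$T_N=T\ \text{ on }(0,\mu],\qquad T_N(\omega)\le e^y(\mu/\omega)^r\ \text{ for }\omega\ge\mu,\tag{4.6}$$

where $(y,r)$ is either $(0,K)$ or $(\pi K,N)$. Note that $T_N=T$ on $(0,\mu_{N+1}]$.

If $\mu_{N+1}>1$, then $T$ is continuous at $1$, so $T_N(1)=T(1)=1$. Thus $M_l=1$ for some $l\le N$, and $T\le T_N\le\omega^{-l}$. Integration gives $K\le2l/\pi$. So (4.6) holds with $\mu=1$ and $(y,r)=(0,K)$.

If $\mu_{N+1}\le1$, take $\mu=\mu_{N+1}$. The product formula for $T$ and the bound $T(1)\ge1$ give $T(\omega)\ge\max(\omega,\mu)^{-N}$ on $(0,1]$. Hence $\pi K/2\ge N(1-\mu)$, and eventually $\mu\ge1/2$. By (4.5), $T(\mu)\le e^{\pi K}$. Since $T_N(\omega)=T(\mu)(\mu/\omega)^N$ for $\omega\ge\mu$, we obtain (4.6) with $(y,r)=(\pi K,N)$.

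Put $z=y+2\log N$ and $\omega_1=\mu e^{z/r}$. In both cases $z=O(K)$ and $z/r\to0$. Thus eventually $\omega_1\le2$, and

$$\varphi(\omega)\le(\omega_1/\omega)^{2r},\qquad\omega\ge\mu.\tag{4.7}$$

Splitting the integral at $\omega_1$, we find for each fixed $l\ge0$

$$\int_\mu^\infty\omega^{2l}\log(1+\varphi)\,d\omega\le C_l\frac{(z+1)^2}r=o(K).$$

On $(0,\mu]$ we have $\log(1+\varphi)\le2\log T+\log(2N^4)$. On $(0,1]$ we have $\log(1+\varphi)\ge2\log T\ge0$. Together these bounds prove (4.3).

**3. The stationary bias.** We have

$$s^j-\hat h_j=\pi_j\Psi=\sum_{l=0}^N\chi_l\,s^l,\qquad\chi_l=\frac{\pi_j\Psi\,(-s)^l}{M_l^2\,U}.$$

Each $\chi_l$ is rational, with denominator $p(s)b(-s)$ and degree at most $2N$. Lemma 4.2 gives $|\pi_j(i\omega)|\le C(K+|\omega|)^j$. Using (4.7) for $|\omega|\ge2$, we get on the imaginary axis

$$M_l|\chi_l|\le\frac{|\pi_j\Psi|}{\sqrt U}=\frac{|\pi_j|}{N^2}\sqrt{\frac\varphi{1+\varphi}}\le\frac{CK^j}{N^2}.$$

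By Lemma 5.1, for all $S\in F$,

$$\|S^{(j)}-h_j*S\|_\infty\le\sum_lM_l\|\chi_l\|_A\le CK^j=o(K^{j+1/2}).$$

**4. The boundary layer.** Every root $\zeta$ of $p$ satisfies $N^4+U(\zeta)=0$. Since all $M_l\ge1$, this implies $|\zeta|>1$. A polynomial of degree $N$ with positive coefficients has no roots with argument in $(-\pi/N,\pi/N)$. Applying this in the variable $-\zeta^2$ gives

$$\operatorname{Re}\zeta\le-\sin(\pi/2N)\le-1/N.$$

By Lemma 5.3, for $t\ge2N(2N+\log M_0)$ the integral in (2.3) is at most $\sqrt N(5e^{-2})^N\|h_j\|_2=o(K^{j+1/2})$ in absolute value.

So (4.4) holds for these $t$. In particular $\Lambda\le(1+o(1))K$, and therefore $\Lambda\sim K$. Together with (1.7), this proves the theorem. □

The analytic and Gevrey rows of the table in Section 1 follow from Stirling's formula, which gives $\log T(\omega)\sim-g(r\omega)^{1/g}$. In the band-limited row, $T=M\mathbf 1_{(0,B]}$.

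**Proof of Theorem 4.2.** Apply (3.1) with $\lambda=\Omega_k$, so that $\varepsilon=\ell=1$. Now $\varphi=k^2\omega^{-2k}$ and

$$\frac1\pi\int_0^\infty\log(1+\varphi)\,d\omega=\frac{k^{1/k}}{\sin(\pi/2k)}.$$

Splitting the higher moments at $\omega=2$ shows that (4.3) holds with $K=2k/\pi$.

Extend each signal to $t<0$ by its Taylor polynomial of degree $k-1$. Let $g_2$ be the moving average of $S^{(k-1)}$ over a unit interval, and put $g_1=S^{(k-1)}-g_2$. Then $\|g_1\|_\infty\le1$, $\|g_2'\|_\infty\le1$, and

$$S^{(j)}-h_j*S=(s\pi_j/p)(D)g_1+(\pi_j/p)(D)g_2'.$$

Both multipliers have degree at most $k$ and are bounded by $Ck^{j-1}$ on the imaginary axis. By Lemma 5.1 the stationary bias is $O(k^j)$. The integral in (2.3) tends to zero as $t\to\infty$, uniformly on the class. This gives (4.4) in the limit $t\to\infty$.

For the lower bound, let $F_k$ consist of the functions on $\mathbb R$ that satisfy the same Hölder condition together with $\|S\|_\infty\le k^k$ and $\|S^{(k)}\|_\infty\le1$. This class is admissible and has $\Omega\le1$. By the Landau–Kolmogorov inequality, in the original units its members satisfy $\|S^{(j)}\|_\infty\le C(k)\ell\,\Omega_k^{j-\beta}$ for $j<k$. They therefore lie in $\Sigma^{k,\alpha}(\ell)$ once $\varepsilon\le\varepsilon_k$.

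For $0<\omega\le1$, the class $F_k$ contains the sinusoids of amplitude $\min(\omega^{-\beta}/2,k^k)$. Lemma 4.1 and the upper bound just proved show that its value of $\Lambda$ is asymptotic to $2k/\pi$. Theorem 1.1(a), applied to $F_k$, gives (1.7). With (4.4) it also gives (1.8). □

## 5 Appendix

We use the Carlson–Beurling inequality, in which $\chi$ is regarded as a function of $\omega$:

$$\|\chi\|_A\le C\|\chi\|_2^{1/2}\|\chi'\|_2^{1/2}.\tag{5.1}$$

For stable transfer functions the next lemma is known [21], [22]. The same proof covers the two-sided case.

**Lemma 5.1.** *If a rational function $\chi$ of degree $d$ is bounded on the imaginary axis, then $\|\chi\|_A\le(2d+1)\sup_\omega|\chi(i\omega)|$.*

*Proof.* The measure with transform $\chi$ consists of an atom $\chi(\infty)$ at zero and a density $h$. The Hankel operators on $L^2(0,\infty)$ with kernels $h(\pm(t+u))$ have ranks $d_\pm$ with $d_++d_-=d$. Up to reflection they are blocks of $\chi(D)$, so their norms are at most $\sup|\chi|$.

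Set $u=t$ in their finite singular value expansions and apply the Cauchy–Schwarz inequality. This gives $\int_0^\infty|h(\pm2t)|\,dt\le d_\pm\sup|\chi|$, and the lemma follows. □

The operator $V(D)$ is not causal, and a function in $G_1$ may be very large on the positive half-line. The next lemma shows that smoothness prevents this from affecting the past.

**Lemma 5.2.** *In the setting of Section 3, for each fixed $j$,*

$$\sup_{f\in G}\|(f-V(D)f)^{(j)}\|_\infty\to0.$$

*Moreover, eventually $|V(D)f|_-\le3$ for all $f\in G_1$.*

*Proof.* On $G$ we have $\|f^{(n)}\|_\infty\le2\delta^{n+1/2}$, and $n\to\infty$. By (5.1), $\|(1-V)s^{j-n}\|_A\le Cn(2\delta)^{j-n}$. So the supremum in the lemma is at most $Cn2^{-n}\delta^{j+1/2}$, which tends to zero.

For the second claim, let $p_n$ be the stable monic polynomial with $|p_n(i\omega)|^2=1+\omega^{2n}$, and put $B_n=s^n/p_n$. Let $g=B_n(D/2\delta)f$. This filter is causal and $|B_n|\le1$ on the imaginary axis. Lemma 5.1 applies to $1/p_n$. Hence

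$$|g|_-\le|f|_-\le1,\qquad\|g\|_\infty\le Cn2^{-n}\delta^{1/2}.$$

We have $f-V(D)f=\chi(D/2\delta)g$, where $\chi(i\omega)=(1-v(\omega))/B_n(i\omega)$ satisfies $|\chi|\le\sqrt2$ and $\chi(\infty)=1$.

The roots $\zeta$ of $p_n$ lie on the unit circle, at distance at least $1/n$ from the imaginary axis. Thus $|i\omega-\zeta|\ge|\omega|/2n$ for $|\omega|\ge1$, and there

$$|B_n'/B_n|\le\sum_\zeta\frac1{|\omega|\,|i\omega-\zeta|}\le\frac{2n^2}{\omega^2}.$$

So $\|\chi'\|_2\le Cn^2$. The kernel of $\chi(D/2\delta)$ is therefore a unit atom plus an integrable density $h$ with $\|th(t)\|_2\le Cn^2\delta^{-1/2}$.

Split $g$ into its restrictions to the two half-lines. The negative half-line contributes at most $\sqrt2$ to $|f-V(D)f|_-$. At a time $t<0$, the positive half-line contributes at most $\|g\|_\infty\int_{-\infty}^t|h|$. By Hardy's inequality, the $L^2(-\infty,0)$ norm of this function is at most

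$$2\|g\|_\infty\|th(t)\|_2\le Cn^32^{-n}.$$

Thus $|V(D)f|_-\le1+\sqrt2+o(1)$. □

**Lemma 5.3.** *Let $\hat h$ be strictly proper, with a real denominator $p$ of degree $N$ whose roots satisfy $\operatorname{Re}\zeta\le-1/N$. Then*

$$\int_t^\infty|h(u)|\,du\le\sqrt N\,5^Ne^{-t/2N}\|h\|_2.$$

*Proof.* The function $\hat h(s)p(s)/p(-s)$ belongs to the Hardy space of the left half-plane and has norm $\|h\|_2$. On the line $\operatorname{Re}s=-1/2N$,

$$\Big|\frac{p(-s)}{p(s)}\Big|\le\prod_\zeta\Big(1+\frac{2|\operatorname{Re}\zeta|}{|s-\zeta|}\Big)\le5^N.$$

Hence $\|e^{u/2N}h(u)\|_2\le5^N\|h\|_2$. The Cauchy–Schwarz inequality completes the proof. □
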